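\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{Informal Statement of #1.}\itshape}{\par\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vep}{\varepsilon}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Gradient Descent-Ascent Can Lose Stability as the Timescale Separation Grows: A Sharp Count of Stability Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the set of learning rate ratios $\tau$ for which gradient descent-ascent is locally stable at a critical point of a zero-sum game whose players have dimensions $n_1$ and $n_2$. \citet{FR} showed that at a strict local minmax equilibrium this set contains a half-line, and they computed its endpoint from a guard map with up to $n_1n_2$ nonzero roots. We ask what the rest of the set looks like. It can be disconnected, so increasing the timescale separation can destabilize an equilibrium. We prove that the largest possible number of components is exactly $1+\binom m2$, where $m=\min\{n_1,n_2\}$, however large the other player is. For arbitrary critical points the bound is $m^2-m+1$, and it is attained once the larger player has dimension $2m$. In the same range of dimensions, we characterize the patterns of stability and instability that a finite sweep over $\tau$ can show at an equilibrium. Finally, the Hessian of the minimizing player guarantees a single threshold if and only if no two of its eigenvalues have a negative sum.
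\end{abstract}

\section{Introduction}

We consider smooth zero-sum games
\[\min_{x_1\in\R^{n_1}}\max_{x_2\in\R^{n_2}}f(x_1,x_2),\]
with no convexity or concavity assumed, together with the gradient descent-ascent (GDA) update
\begin{equation}\label{eq:gda}
x_1^+=x_1-\gamma D_1f(x_1,x_2),\qquad x_2^+=x_2+\tau\gamma D_2f(x_1,x_2).
\end{equation}
The timescale separation $\tau>0$ decides which critical points attract the iterates. \citet{JNJ} showed that, up to degenerate cases, the limit $\tau\to\infty$ selects the strict local minmax equilibria. \citet{FR} constructed, for each such equilibrium, a finite threshold $\tau^\ast$ above which it is stable. \citet{LFDJ} then determined the worst-case size of this threshold in terms of a condition number.

These results suggest that an equilibrium is stable above its threshold and unstable below it. One relies on this picture when tuning $\tau$ by bisection, but only its first half has been proved. The number $\tau^\ast$ is the largest positive root of a polynomial, the guard map, which can have $n_1n_2$ nonzero roots. The other roots raise the question of this paper: \emph{can an increase of the timescale separation destroy the stability of an equilibrium, and if so, how many times?}

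\subsection{Contributions}

Call a maximal interval of stable ratios a \emph{window}, and let $m=\min\{n_1,n_2\}$. Example~\ref{ex:two} gives a strict local minmax equilibrium that is stable for $\tau=1$, unstable for $\tau=2$ and $\tau=4$, and stable again for $\tau=8$. The degree of the guard map limits the number of windows to $1+n_1n_2/2$. Our main result replaces this bound by a sharp one that involves only the smaller player.

\begin{informal}{Theorems~\ref{thm:upper} and~\ref{thm:sharp}}
For all $n_1$ and $n_2$, the largest number of windows of a strict local minmax equilibrium is exactly $1+\binom m2$. An arbitrary critical point has at most $m^2-m+1$ windows, and this number is attained if $\max\{n_1,n_2\}\ge 2m$.
\end{informal}

The upper bound also takes account of the curvature of each player. This lets us say when the picture of a single threshold is correct.

\begin{informal}{Theorem~\ref{thm:mono}}
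All strict local minmax equilibria with a given Hessian $D_1^2f$ have a single window if and only if no two eigenvalues of that Hessian have a negative sum.
\end{informal}

When the dimensions are unbalanced, the count of windows is the only constraint on the outcome of a hyperparameter search.

\begin{informal}{Theorem~\ref{thm:sweep}}
Let $\max\{n_1,n_2\}\ge 2m$, and label finitely many ratios as stable or unstable. Some strict local minmax equilibrium produces these labels if and only if stability is lost at most $\binom m2$ times as the ratios increase.
\end{informal}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and recalls the guard map. Section~\ref{sec:count} counts the windows, and Section~\ref{sec:tuning} gives the results on tuning. We review related work in Section~\ref{sec:related} and list open questions in Section~\ref{sec:disc}. The complete proofs are in the appendices.

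\section{Preliminaries}\label{sec:prelim}

\subsection{Games and Equilibria}

Fix a critical point $x^\ast$ of $f\in C^2$ and put $n=n_1+n_2$. Write the Hessian at $x^\ast$ as
\[H=\bmat{A&B\\B^\top&-C},\qquad A=D_1^2f(x^\ast),\quad B=D_{12}f(x^\ast),\quad C=-D_2^2f(x^\ast).\]
Every real symmetric $H$ arises from a quadratic cost, so we also call $H$, or the triple $(A,B,C)$, a game. When the inverses exist, we set
\[S_1=A+BC^{-1}B^\top,\qquad S_2=C+B^\top A^{-1}B.\]

\begin{definition}[\citealp{FCR,JNJ}]
The point $x^\ast$ is a strict local minmax equilibrium, or differential Stackelberg equilibrium, if $C\succ0$ and $S_1\succ0$.
\end{definition}

We write $\ind(M)$ for the number of negative eigenvalues of a real symmetric matrix $M$. If $\lambda_1,\lambda_2,\dots$ are its eigenvalues, listed with multiplicity, its \emph{pair index} is
\[\kappa(M)=\#\{(i,j):\ i<j,\ \lambda_i+\lambda_j<0\}.\]
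A complex matrix is called symmetric if $M^\top=M$. Roots of polynomials are counted with multiplicity.

\subsection{Stability of the Learning Dynamics}

The linearization of \eqref{eq:gda} at $x^\ast$ is $I-\gamma J_\tau$, where
\[J_\tau=J_\tau(H)=\bmat{A&B\\-\tau B^\top&\tau C}=G_\tau^{-1}H,\qquad G_\tau=\diag(I_{n_1},-\tau^{-1}I_{n_2}).\]
We call a square matrix \emph{stable} if all its eigenvalues have positive real part, and \emph{unstable} if some eigenvalue has negative real part. Both conditions are open. If $J_\tau$ is stable, then GDA converges locally for all small $\gamma$. If $J_\tau$ is unstable, then $I-\gamma J_\tau$ has spectral radius greater than one for every $\gamma>0$.

\begin{definition}
The stability set of $x^\ast$ is $\T=\{\tau>0:\ J_\tau\text{ is stable}\}$. Its connected components are the windows, and $w$ denotes their number.
\end{definition}

We use the following theorem of \citet[Section~3.2]{FR}: if $C$ and $S_1$ are nonsingular, then $\T$ contains a half-line $(\tau^\ast,\infty)$ if and only if $x^\ast$ is a strict local minmax equilibrium.

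\subsection{The Guard Map}

Let $\mathcal L_\tau X=J_\tau X+XJ_\tau^\top$, and let $\mathcal L_\tau^+$ and $\mathcal L_\tau^-$ be its restrictions to symmetric and skew-symmetric matrices. If $J_\tau$ has eigenvalues $\lambda_1,\dots,\lambda_n$, these restrictions have eigenvalues $\lambda_i+\lambda_j$ with $i\le j$ and $i<j$, respectively \citep{Fu}.

The $(i,j)$ entry of $\mathcal L_\tau X$ involves only rows $i$ and $j$ of $J_\tau$. Hence the matrix of $\mathcal L_\tau^-$ has $\binom{n_1}2$ constant rows, $\binom{n_2}2$ rows proportional to $\tau$, and $n_1n_2$ rows affine in $\tau$. It follows that
\begin{equation}\label{eq:guard}
\det\mathcal L_\tau^-=\tau^{\binom{n_2}2}\rho(\tau),\qquad \det\mathcal L_\tau^+=2^n\tau^{n_2}\det(J_1)\det\mathcal L_\tau^-,
\end{equation}
where $\rho$ is a polynomial of degree at most $n_1n_2$. Up to sign, $\det\mathcal L_\tau^+$ is the guard map of \citet{FR}.

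\begin{lemma}\label{lem:gap}
The polynomial $\rho$ has at least two roots between any two points that lie in different windows.
\end{lemma}
\begin{proof}
For $\tau\in\T$ the real operator $\mathcal L_\tau^-$ is stable, so $\rho(\tau)>0$. Between the two points lies a boundary point of $\T$, where $J_\tau$ has an eigenvalue on the imaginary axis. That eigenvalue is nonzero, since $\det J_\tau=\tau^{n_2}\det J_1$ and $\T\neq\emptyset$. It sums to zero with its conjugate, so $\rho$ vanishes there. The number of roots between two points where $\rho>0$ is even.
\end{proof}

\section{The Number of Stability Windows}\label{sec:count}

\subsection{Preliminary Observations}

If $n_1=n_2=1$, stability means that $A+\tau C>0$ and $AC+B^2>0$, so $\T$ is an interval. The same holds for direct sums of such games, which include the quadratic examples of \citet{FR}. Coupling two of them can change the answer.

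\begin{example}\label{ex:two}
Let
\[A=\bmat{0&2\\2&-1},\qquad B=\bmat{5&0\\0&3},\qquad C=\bmat{0.01&0\\0&2},\qquad\text{so that}\quad S_1=\bmat{2500&2\\2&3.5}.\]
This is a strict local minmax equilibrium. The characteristic polynomial of $J_\tau$ is $\lambda^4-e_1\lambda^3+e_2\lambda^2-e_3\lambda+e_4$ with
\[e_1=2.01\tau-1,\quad e_2=0.02\tau^2+31.99\tau-4,\quad e_3=50.07\tau^2-33.04\tau,\quad e_4=174.92\tau^2.\]
By the Routh--Hurwitz criterion, $J_\tau$ is stable exactly when these four numbers and $\tau\rho(\tau)=e_1e_2e_3-e_3^2-e_1^2e_4$ are positive. With exact coefficients,
\[\rho(\tau)=2.012814\tau^4+3.467193\tau^3-116.305996\tau^2+256.3096\tau-132.16.\]
Its signs at $\tau=1,2,4,8$ are $+,-,-,+$, and $\T\approx(0.79,1.72)\cup(5.17,\infty)$. Thus GDA converges with equal small learning rates, while it diverges from almost every initial point if the second learning rate is twice the first.
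\end{example}

\subsection{An Upper Bound for All Critical Points}

In the example $A$ has negative trace, so $\kappa(A)=1$. Our first theorem shows that each additional window requires such a pair of eigenvalues. It makes no nondegeneracy assumption.

\begin{theorem}\label{thm:upper}
Consider any critical point of a zero-sum game, and let $m=\min\{n_1,n_2\}$. Then
\[w\ \le\ 1+\min\Big\{\kappa(A),\binom m2\Big\}+\min\Big\{\kappa(C),\binom m2\Big\}.\]
In particular, $w\le m^2-m+1$. At a strict local minmax equilibrium, $w\le1+\binom m2$.
\end{theorem}
\begin{proof}[Proof Sketch]
Each gap between windows uses two roots of $\rho$, so it is enough to show that most roots lie elsewhere. The operators $X\mapsto G_\tau(\mathcal L_\tau^\pm X)G_\tau$ are self-adjoint, and their numbers of negative eigenvalues change only at roots of $\rho$ or at $\tau=0$. We compute these numbers at a stable ratio by a homotopy, and near $\tau=0$ and $\tau=\pm\infty$ from the splitting of the spectrum into slow and fast parts. The differences force roots onto the negative axis, below the first window, and above the last one. The full proof is in Appendix~\ref{app:upper}.
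\end{proof}

\subsection{Games that Attain the Bound}

\begin{theorem}\label{thm:sharp}
Let $n_1,n_2\ge1$ and $m=\min\{n_1,n_2\}$.
\begin{enumerate}
\item[(a)] Some quadratic game of dimensions $(n_1,n_2)$ has a strict local minmax equilibrium with exactly $1+\binom m2$ windows.
\item[(b)] If $\max\{n_1,n_2\}\ge2m$, some quadratic game of dimensions $(n_1,n_2)$ has a critical point with exactly $m^2-m+1$ windows.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
We perturb $m$ identical copies of a neutrally stable game of dimensions $(1,d)$, with $d=1$ for (a) and $d=2$ for (b). Near a fixed ratio, stability is then governed by a complex symmetric $m\times m$ matrix polynomial of degree $d$. A diagonal scaling makes its eigenvalues nearly proportional to ratios of consecutive leading principal minors, and we can prescribe those minors. We choose them so that the $k$-th eigenvalue leaves the right half-plane $d(k-1)$ times. Summing over $k$ gives $d\binom m2$ gaps. The full proof is in Appendix~\ref{app:sharp}.
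\end{proof}

\section{Consequences for Tuning the Timescale Separation}\label{sec:tuning}

\subsection{A Necessary and Sufficient Condition for a Single Threshold}

\begin{theorem}\label{thm:mono}
Let $A$ be a real symmetric matrix with eigenvalues $a_1\le\dots\le a_{n_1}$. The following are equivalent.
\begin{enumerate}
\item[(i)] Either $n_1=1$ or $a_1+a_2\ge0$.
\item[(ii)] For every $n_2$, every strict local minmax equilibrium with $D_1^2f(x^\ast)=A$ has $\T=(\tau^\ast,\infty)$ for some $\tau^\ast\ge0$.
\end{enumerate}
\end{theorem}

Condition (i) says that $\kappa(A)=0$, so Theorem~\ref{thm:upper} gives (ii). The converse is proved in Appendix~\ref{app:mono}. The condition allows one direction of negative curvature, provided that the curvature in the orthogonal directions is positive and at least as strong. Theorem~\ref{thm:upper} also gives a single threshold whenever $n_2=1$, for every $A$.

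\subsection{The Possible Outcomes of a Sweep}

The windows built for Theorem~\ref{thm:sharp} cluster near one ratio. With more room for one player, they can be placed anywhere.

\begin{theorem}\label{thm:sweep}
Suppose that $\max\{n_1,n_2\}\ge2m$. Let $0<\tau_1<\dots<\tau_\ell$, and label each $\tau_j$ as stable or unstable. There is a strict local minmax equilibrium of dimensions $(n_1,n_2)$ at which every $J_{\tau_j}$ agrees with its label if and only if at most $\binom m2$ indices $j$ have $\tau_j$ labelled stable and $\tau_{j+1}$ labelled unstable.
\end{theorem}
\begin{proof}[Proof Sketch]
Necessity follows from Theorem~\ref{thm:upper}. For sufficiency, we give the maximizing player $m$ directions of very small curvature and $m$ directions of very large curvature. In the limit, stability is governed by a real quadratic matrix polynomial on the whole imaginary axis, and we again prescribe its minors. The full proof is in Appendix~\ref{app:sweep}.
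\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Learning in Games}

The closest work is that of \citet{FR}. Their proof allows the guard map to have several positive roots and keeps the largest, without studying the stability set below it. \citet{JNJ} showed that for each fixed ratio there are unstable strict local minmax equilibria and stable critical points that are not equilibria. \citet{LFDJ} proved that every ratio above the local condition number of the maximizing player is stable, and that this is optimal in the worst case. \citet{ZPY} and \citet{CKK} studied other first-order methods and degenerate local minmax points. \citet{WC} expanded the spectrum around a bilinear game with distinct singular values. Lemma~\ref{lem:bilinear} below is the corresponding expansion when all singular values coincide. We know of no earlier count of the windows of GDA beyond what the degree of the guard map gives.

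\subsection{Dynamical Systems and Matrix Theory}

Guard maps are due to \citet{STA}, and \citet{Sa} applied them to singularly perturbed systems. For general parameterized matrices it is known that the stability set may consist of several intervals, and \citet{ZTL} compute all of them. \citet{HS} proved, under nonsingularity conditions, that a line of $n\times n$ complex matrices changes inertia at no more than $n^2$ points. These results do not use the zero-sum structure, which is what removes the larger dimension from Theorem~\ref{thm:upper}.

Several of our tools are classical. The splitting of the spectrum is a basic fact of singular perturbation theory \citep{KKO}. Locating real eigenvalues of self-adjoint families by changes of inertia is standard; see \citet{GLR} and \citet{NN}. The scaling in Lemma~\ref{lem:scale} goes back to \citet{FF} and \citet{Ba}. Lemma~\ref{lem:minors} adapts the construction of matrices with prescribed Ritz values \citep{KW,PS} to symmetric matrix polynomials.

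\section{Discussion}\label{sec:disc}

As the timescale separation grows, a strict local minmax equilibrium can lose stability $\binom m2$ times and no more. Convergence at one ratio therefore does not in general certify convergence at larger ones, and Theorem~\ref{thm:mono} identifies the Hessians $D_1^2f$ for which it does.

Three questions remain open. We have not determined the maximum for arbitrary critical points when $\max\{n_1,n_2\}<2m$. There it lies between $1+\binom m2$ and $\min\{m^2-m+1,\,1+n_1n_2/2\}$. We do not know whether $1+\kappa(A)$ windows can be reached for every prescribed $A$, although Theorem~\ref{thm:mono} shows this when $\kappa(A)\le1$. Finally, our extremal games are badly conditioned, and our results do not say how often several windows occur in applications.

\appendix

\section{Helper Lemmas}

We often use the following consequence of Rouch\'e's theorem. If polynomials of bounded degree converge coefficientwise to a nonzero polynomial, then each root of the limit is approached by as many roots as its multiplicity.

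\begin{lemma}[Changing the dimensions]\label{lem:sym}
Let $H'$ denote the game $(C,-B^\top,A)$, which has dimensions $(n_2,n_1)$.
\begin{enumerate}
\item[(a)] For $\tau\ne0$, the matrix $J_\tau(H)$ is similar to $\tau J_{1/\tau}(H')$.
\item[(b)] If $H$ is a strict local minmax equilibrium, so is $(H^{-1})'$. The two games are stable at the same ratios and unstable at the same ratios.
\item[(c)] Appending a diagonal entry $1$ to $A$ or to $C$, with zero coupling, preserves the stable ratios, the unstable ratios, and the minmax property.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), exchange the two blocks of coordinates. For (b), the matrix $J_\tau(H)^{-1}=H^{-1}G_\tau$ is similar to $G_\tau H^{-1}=J_{1/\tau}(H^{-1})$. Inversion preserves the signs of the real parts of eigenvalues, so (a) gives the claim on ratios. A nonsingular $H$ is a strict local minmax equilibrium exactly when $H_{22}\prec0$ and $(H^{-1})_{11}\succ0$, and passing to $(H^{-1})'$ interchanges these two conditions. In (c), the new coordinate contributes the eigenvalue $1$ or $\tau$, and it adds a diagonal entry $1$ to $S_1$ or to $C$.
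\end{proof}

\begin{lemma}[Roots from inertia]\label{lem:index}
Let $M(\tau)$ be real symmetric and analytic on $[a,b]$, and nonsingular at $a$ and $b$. Then $\det M$ has at least $|\ind M(a)-\ind M(b)|$ zeros in $(a,b)$, counted with multiplicity.
\end{lemma}
\begin{proof}
The index is constant between zeros. Across a zero it changes by at most the dimension of the kernel, and the determinant vanishes to at least that order.
\end{proof}

\begin{lemma}[Perturbing identical games]\label{lem:pert}
Fix $\tau>0$ and a game $H_0$ of dimensions $(1,d)$. Let $\lambda_0$ be a simple eigenvalue of $J_\tau(H_0)$ with eigenvector $v$, and put $V=v\otimes I_m$. Let $H_1$ be real symmetric of size $(1+d)m$. As $\delta\to0$, the $m$ eigenvalues of $J_\tau(H_0\otimes I_m+\delta H_1)$ near $\lambda_0$ are $\lambda_0+\delta\zeta+o(\delta)$, where $\zeta$ runs over the eigenvalues of
\[V^\top H_1V\,/\,(v^\top G_\tau v).\]
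\end{lemma}
\begin{proof}
Since $H_0$ is symmetric, $v^\top G_\tau$ is a left eigenvector for $\lambda_0$, and simplicity gives $v^\top G_\tau v\neq0$. At $\delta=0$ the eigenvalue $\lambda_0$ of the large matrix is semisimple. Its right eigenvectors are the columns of $V$, and the dual left eigenvectors are the rows of $(v^\top G_\tau\otimes I_m)/(v^\top G_\tau v)$. The first-order coefficients at a semisimple eigenvalue are the eigenvalues of the perturbation compressed by these vectors \citep[Chapter~II]{Ka}. Here the perturbation is $(G_\tau^{-1}\otimes I_m)H_1$.
\end{proof}

\begin{lemma}[Nearly bilinear games]\label{lem:bilinear}
Let $A_1,B_1,C_1$ be real symmetric $m\times m$ matrices with $C_1\succ0$, and let $s>0$. For all small $\delta>0$, the game $(\delta A_1,\ I+\tfrac\delta2B_1,\ \delta C_1)$ is a strict local minmax equilibrium. At $\tau=s^2$ it is stable if $A_1+isB_1+s^2C_1$ is stable, and unstable if that matrix is unstable.
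\end{lemma}
\begin{proof}
We have $\delta S_1\to C_1^{-1}\succ0$. Apply Lemma~\ref{lem:pert} to the scalar game $(0,1,0)$ with $\lambda_0=is$ and $v=(1,is)^\top$. Then $v^\top G_\tau v=2$ and $V^\top H_1V=A_1+isB_1+s^2C_1$. The other $m$ eigenvalues are the complex conjugates of these.
\end{proof}

\begin{lemma}[Diagonal scaling]\label{lem:scale}
Let $M$ be a complex $m\times m$ matrix with nonzero leading principal minors $p_1,\dots,p_m$. Put $p_0=1$ and $D_\eta=\diag(\eta,\eta^2,\dots,\eta^m)$. For all small $\eta>0$, the matrix $D_\eta^{1/2}MD_\eta^{1/2}$ is stable if all the numbers $\Re(p_k\overline{p_{k-1}})$ are positive, and unstable if one of them is negative.
\end{lemma}
\begin{proof}
The principal minors of order $j$ of the scaled matrix sum to $\eta^{j(j+1)/2}(p_j+O(\eta))$. Evaluate the characteristic polynomial at $\eta^k\xi$. Its $j$-th term carries the power $j(j+1)/2+k(m-j)$ of $\eta$, which is smallest exactly for $j=k-1$ and $j=k$. After division by this power, the polynomial converges to $\pm\xi^{m-k}(p_{k-1}\xi-p_k)$. The eigenvalues are therefore $\eta^k(p_k/p_{k-1}+o(1))$ for $k=1,\dots,m$.
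\end{proof}

\begin{lemma}[Prescribed minors]\label{lem:minors}
For $k=1,\dots,m$, let $p_k$ be a monic complex polynomial of degree $dk$ with simple roots. There is a symmetric $m\times m$ matrix polynomial of degree $d$, with leading coefficient $I$, whose leading principal minors are $p_1,\dots,p_m$. If the $p_k$ are real and have no real roots, the matrix polynomial can be taken real.
\end{lemma}
\begin{proof}
Start with the $1\times1$ matrix $p_1$, and suppose that $P$ of size $k-1$ has been built. Let $t_j$ be the $d(k-1)$ roots of $p_{k-1}=\det P$. They are simple, so $P^{-1}$ has a simple pole at each $t_j$ with a symmetric residue of rank one. Write this residue as $u_ju_j^\top$. Also, $P(t)^{-1}=O(|t|^{-d})$ at infinity.

Consider the linear map $b\mapsto(u_j^\top b(t_j))_j$ on $\mathbb C^{k-1}$-valued polynomials of degree less than $d$. If $b$ is in its kernel, then $P^{-1}b$ has no poles and vanishes at infinity, so $b=0$. Both spaces have dimension $d(k-1)$, so the map is bijective. We can thus choose $b$ with
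\[(u_j^\top b(t_j))^2=-p_k(t_j)/p_{k-1}'(t_j)\qquad\text{for all }j.\]
Then $c=p_k/p_{k-1}+b^\top P^{-1}b$ has no poles and equals $t^d+O(|t|^{d-1})$ at infinity. It is a monic polynomial of degree $d$, and
\[\det\bmat{P&b\\b^\top&c}=p_{k-1}\,(c-b^\top P^{-1}b)=p_k.\]
In the real case the $t_j$ form conjugate pairs. Choose the vectors $u_j$ and the values $u_j^\top b(t_j)$ to be conjugate within each pair. Injectivity then shows that $b$ is real, and so is $c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:gap}, $w$ is finite. Assume that $w\ge2$, and choose $\tau_1<\dots<\tau_w$, one in each window. Let $\Delta\subset\mathbb C$ be the open disc with diameter $[\tau_1,\tau_w]$. Then
\begin{equation}\label{eq:disc}
\tau_1,\tau_w\in\T,\qquad\text{and $\rho$ has at least $2(w-1)$ roots in $\Delta$.}
\end{equation}
From now on we use only \eqref{eq:disc}, with $w$ a fixed integer.

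\paragraph{Reduction to a generic game.}
Property \eqref{eq:disc} survives small perturbations of $H$. Add a small positive multiple of the identity to $A$ and to $C$, so that every nonnegative sum of two eigenvalues becomes positive. After any further sufficiently small perturbation, $\kappa(A)$ and $\kappa(C)$ are at most their original values. We may therefore assume that each of $A$, $C$, $S_1$ and $S_2$ is nonsingular and has eigenvalues with pairwise distinct absolute values. These conditions fail only on a proper algebraic set, as the games with $B=0$ show.

\paragraph{Two self-adjoint families.}
For real $\tau\ne0$, define
\[\mathcal M_\tau X=HXG_\tau+G_\tau XH=G_\tau(\mathcal L_\tau X)G_\tau.\]
This operator is self-adjoint for the trace inner product, and it preserves symmetric and skew-symmetric matrices. Let $\iota^+(\tau)$ and $\iota^-(\tau)$ be its numbers of negative eigenvalues on these two spaces. By \eqref{eq:guard}, its determinant on either space is $\rho(\tau)$ times a function that is analytic and nonzero for $\tau\ne0$. So if $a<b$ have the same sign and are not roots of $\rho$, Lemma~\ref{lem:index} gives
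\begin{equation}\label{eq:flow}
\#\{\text{roots of $\rho$ in }(a,b)\}\ \ge\ \max_\pm|\iota^\pm(a)-\iota^\pm(b)|.
\end{equation}

\paragraph{The indices at a stable ratio.}
Let $\tau\in\T$, and move $H$ along the segment $(1-\theta)H+\theta G_\tau$, $0\le\theta\le1$. The Jacobian $(1-\theta)J_\tau+\theta I$ stays stable. Hence the Hessian and the operator $\mathcal M_\tau$ stay nonsingular and keep their inertia. At $\theta=1$, the operator multiplies the entry $X_{ij}$ by $2(G_\tau)_{ii}(G_\tau)_{jj}$. Thus
\begin{equation}\label{eq:stable}
\ind H=n_2,\qquad \iota^+(\tau)=\iota^-(\tau)=n_1n_2\quad(\tau\in\T).
\end{equation}
Put $q=\ind C$ and $r=\ind A$. The matrix $H$ is congruent to both $\diag(S_1,-C)$ and $\diag(A,-S_2)$, so $\ind S_1=q$ and $\ind S_2=r$.

Set $k_1=\kappa(S_1^{-1})$ and $k_2=\kappa(S_2^{-1})$. A pair of negative eigenvalues of $S_1$ counts in both $\kappa(S_1)$ and $k_1$. A pair of opposite signs counts in exactly one of them. The same holds for $S_2$, so
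\begin{equation}\label{eq:inv}
\kappa(S_1)+k_1=q(n_1-1),\qquad\kappa(S_2)+k_2=r(n_2-1).
\end{equation}

\paragraph{The spectrum at extreme ratios.}
As $|\tau|\to\infty$,
\[\tau^{-n_2}\det(\lambda I-J_\tau)\to\det(-C)\det(\lambda I-S_1),\qquad\tau^{-1}J_\tau\to\bmat{0&0\\-B^\top&C}.\]
So $J_\tau$ has $n_1$ slow eigenvalues that converge to those of $S_1$, and $n_2$ fast eigenvalues $\tau(c_j+o(1))$, where the $c_j$ are the eigenvalues of $C$. By Lemma~\ref{lem:sym}(a), as $\tau\to0$ there are $n_1$ eigenvalues that converge to those of $A$, and $n_2$ eigenvalues $\tau(s_j+o(1))$, where the $s_j$ are the eigenvalues of $S_2$. By genericity, the eigenvalues $\lambda_i$ of $J_\tau$ in these regimes are real and simple, and no two sum to zero.

Eigenvectors for distinct eigenvalues are $G_\tau$-orthogonal, because $H=G_\tau J_\tau$ is symmetric. There is therefore a real matrix $W$ of eigenvectors with $W^\top G_\tau W=\diag(\sigma_i)$ and $W^\top HW=\diag(\sigma_i\lambda_i)$, where $\sigma_i=\pm1$. For $X=WZW^\top$ we obtain
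\begin{equation}\label{eq:diag}
\langle X,\mathcal M_\tau X\rangle=\sum_{i,j}\sigma_i\sigma_j(\lambda_i+\lambda_j)Z_{ij}^2.
\end{equation}
Thus $\iota^-$ counts the negative coefficients with $i<j$, and $\iota^+-\iota^-$ counts the negative $\lambda_i$.

\paragraph{Roots above $\tau_w$.}
Let $\tau\to+\infty$. A slow eigenvector $(u_1,u_2)$ satisfies $u_2=(C-\lambda\tau^{-1}I)^{-1}B^\top u_1$, so $\|u_1\|^2-\tau^{-1}\|u_2\|^2>0$. The slow eigenvalues thus have $\sigma_i=1$. By the inertia of $G_\tau$, the fast ones have $\sigma_i=-1$. A pair of a slow and a fast eigenvalue has a negative coefficient in \eqref{eq:diag} exactly when $c_j>0$. Using \eqref{eq:inv}, we find
\[\iota^-(\tau)=\kappa(S_1)+\kappa(C)+n_1(n_2-q)=n_1n_2+\kappa(C)-k_1-q,\qquad \iota^+(\tau)=\iota^-(\tau)+2q.\]
By \eqref{eq:flow} and \eqref{eq:stable}, the number of roots in $(\tau_w,\infty)$ is at least
\begin{equation}\label{eq:above}
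\max_\pm|\kappa(C)-k_1\pm q|=q+|\kappa(C)-k_1|.
\end{equation}

\paragraph{Roots between $0$ and $\tau_1$.}
Apply \eqref{eq:above} to the game $H'$, which is stable at $1/\tau_1$. By Lemma~\ref{lem:sym}(a), the nonzero roots for $H'$ are the reciprocals of those for $H$, with the same multiplicities. So the number of roots of $\rho$ in $(0,\tau_1)$ is at least
\begin{equation}\label{eq:below}
r+|\kappa(A)-k_2|.
\end{equation}

\paragraph{Negative roots.}
For $\tau<0$ we have $G_\tau\succ0$, so every $\sigma_i$ equals $1$. Formula \eqref{eq:diag} gives
\begin{align*}
\iota^-(\tau)&=\kappa(S_1)+\tbinom{n_2}2-\kappa(C)+n_1(n_2-q)&&\text{as }\tau\to-\infty,\\
\iota^-(\tau)&=\kappa(A)+\tbinom{n_2}2-\kappa(S_2)+rn_2&&\text{as }\tau\to0^-.
\end{align*}
Subtracting and using \eqref{eq:flow} and \eqref{eq:inv}, we see that the number of negative roots is at least
\begin{equation}\label{eq:neg}
n_1n_2-q-r-\kappa(A)-\kappa(C)-k_1-k_2.
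\end{equation}

\paragraph{Conclusion.}
The counts \eqref{eq:disc}, \eqref{eq:above}, \eqref{eq:below} and \eqref{eq:neg} concern disjoint sets, and $\rho$ is a nonzero polynomial of degree at most $n_1n_2$. Adding them and using $x+y-|x-y|=2\min\{x,y\}$ gives
\[w-1\le\min\{\kappa(A),k_2\}+\min\{\kappa(C),k_1\}.\]
The numbers $\kappa(A)$ and $k_1$ are at most $\binom{n_1}2$, while $\kappa(C)$ and $k_2$ are at most $\binom{n_2}2$. Each minimum is therefore also at most $\binom m2$, which proves the bound. At a strict local minmax equilibrium, $\kappa(C)=0$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $d\in\{1,2\}$ and $N=d\binom m2$. We call $0,1,\dots,2N$ the test points.

\begin{lemma}\label{lem:model}
There is a complex symmetric $m\times m$ matrix polynomial $P(t)=\sum_{j=0}^dt^jP_j$ that is stable at the even test points and unstable at the odd ones, and such that $P_d=(-1)^{d-1}D$ with $D$ a positive diagonal matrix.
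\end{lemma}
\begin{proof}
Partition the $N$ odd test points into sets $U_1,\dots,U_m$ with $|U_k|=d(k-1)$, and let
\[g_k(t)=(t+1)(t-2N-1)^{d-1}\prod_{u\in U_k}\big((t-u)^2-\tfrac14\big).\]
This polynomial is monic of degree $d(2k-1)$. The polynomial $(-1)^{d-1}g_k$ is negative on $U_k$ and positive at the other test points.

Starting from $p_0=1$, we construct monic polynomials $p_k$ of degree $dk$ with three properties:
\begin{itemize}
\item their roots are simple;
\item their real and imaginary parts, taken coefficientwise, are coprime;
\item $\Re(p_k\overline{p_{k-1}})$ has the sign of $g_k$ at every test point.
\end{itemize}
Write $p_{k-1}=a+ib$, so that $a$ is monic and $\deg b<\deg a$. By coprimality, there are real polynomials $\tilde a,\tilde b$ with $\tilde aa+\tilde bb=g_k$ and $\deg\tilde b<\deg a$. (For $k=1$, take $\tilde a=g_1$ and $\tilde b=0$.) Comparing degrees shows that $\tilde a$ is monic of degree $dk$. The polynomial $p_k=\tilde a+i\tilde b$ then has the third property. A small generic change of its lower coefficients preserves this property and gives the first two.

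Let $\tilde P$ be the matrix polynomial of Lemma~\ref{lem:minors}, and put $P=(-1)^{d-1}D_\eta^{1/2}\tilde PD_\eta^{1/2}$. The sign factor multiplies each $\Re(p_k\overline{p_{k-1}})$ by $(-1)^{d-1}$. For small $\eta$, Lemma~\ref{lem:scale} gives the claim at all test points.
\end{proof}

We next pass to real coefficients. For $\vep>0$, let
\[Q(z)=\sum_{j=0}^d\vep^{d-j}(-z^2-1)^j(\Re P_j+z\Im P_j),\qquad s_t=\sqrt{1+\vep t}.\]
Since $P_d$ is real, $Q$ is a real symmetric matrix polynomial of degree $2d$. As $\vep\to0$,
\[\vep^{-d}Q(is_t)=\sum_{j=0}^dt^j(\Re P_j+is_t\Im P_j)\to P(t),\qquad Q(0)\to-D.\]
Fix $\vep$ so small that $Q(0)\prec0$ and that $Q(is_t)$ is stable for even test points $t$ and unstable for odd ones.

\paragraph{Proof of (a).}
Take $d=1$. Then $Q(z)=A_1+zB_1-z^2D$ for real symmetric $A_1$ and $B_1$. Lemma~\ref{lem:bilinear} gives a strict local minmax equilibrium of dimensions $(m,m)$ that is alternately stable and unstable at $s_0^2<s_1^2<\dots<s_{2N}^2$. It has at least $N+1$ windows, and exactly that many by Theorem~\ref{thm:upper}. Lemma~\ref{lem:sym}(c) extends it to dimensions $(n_1,n_2)$.

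\paragraph{Proof of (b).}
Take $d=2$, and let $H_0$ be the game of dimensions $(1,2)$ with
\[A_0=0,\qquad B_0=\bmat{1&0},\qquad C_0=\bmat{0&1\\1&0},\qquad J_\tau(H_0)=\bmat{0&1&0\\-\tau&0&\tau\\0&\tau&0}.\]
Let $\tau=1/(1+s^2)$ with $s>0$. The eigenvalues are $\tau z$ for $z\in\{0,is,-is\}$, with eigenvectors $v(z)=(1-z^2,z,1)^\top$. Moreover,
\[v(is)^\top G_\tau v(is)=2s^2(1+s^2),\qquad v(0)^\top G_\tau v(0)=-s^2.\]
The entries of $v(z)$ span the polynomials of degree at most two. So for $0\le j\le4$ there is a real symmetric $E_j$ with $v(z)^\top E_jv(z)=z^j$. Write $Q(z)=\sum_jz^jQ_j$ and put $H_1=\sum_jE_j\otimes Q_j$. Then
\[(v(z)\otimes I_m)^\top H_1(v(z)\otimes I_m)=Q(z).\]

Apply Lemma~\ref{lem:pert} to $H_0\otimes I_m+\delta H_1$, with $s=s_t$ and $\delta>0$ small. The $m$ eigenvalues near zero have positive real part, because $-Q(0)/s^2\succ0$. The $m$ eigenvalues near $i\tau s$ are governed by a positive multiple of $Q(is_t)$, and the remaining ones are their conjugates. The game is thus alternately stable and unstable along the decreasing sequence $1/(1+s_t^2)$, $t=0,\dots,2N$.

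This game has dimensions $(m,2m)$ and at least $N+1=m^2-m+1$ windows. Theorem~\ref{thm:upper} gives equality, and parts (a) and (c) of Lemma~\ref{lem:sym} cover the other dimensions. \qed

\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

If (i) holds, then $\kappa(A)=\kappa(C)=0$, and Theorem~\ref{thm:upper} gives $w\le1$. The open set $\T$ contains a half-line, so (ii) follows.

Suppose that (i) fails, and first let $n_1=2$. After an orthogonal change of coordinates and a positive scaling, $A=\left[\begin{smallmatrix}-1&\alpha\\\alpha&-1\end{smallmatrix}\right]$ for some real $\alpha$. Define
\[Z(s)=A+is\bmat{\alpha&3/2\\3/2&-\alpha}+s^2\bmat{\vep&0\\0&3}.\]
For $\vep=0$, we have
\[Z(1)=\tfrac12I+(\alpha+\tfrac32i)\bmat{i&1\\1&-i}.\]
The last matrix is nilpotent, so $Z(1)$ is stable. On the other hand, as $s\to\infty$,
\[s^{-2}\det\big(Z(s)-(i\alpha s+y)I\big)\to-3(y+\tfrac14)\]
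coefficientwise in $y$. So $Z(s)$ has an eigenvalue with real part tending to $-\tfrac14$, and $Z(s_0)$ is unstable for some $s_0>1$. Both properties persist for a small $\vep>0$.

Lemma~\ref{lem:bilinear} now gives a strict local minmax equilibrium that is stable at $\tau=1$ and unstable at $\tau=s_0^2$. Dividing its Hessian by $\delta$ makes its first block equal to $A$.

For $n_1>2$, diagonalize $A$ and use this game on the coordinates of $a_1$ and $a_2$. Take its direct sum with scalar games $(a_j,b_j,c_j)$, $j\ge3$, where $c_j>|a_j|$ and $b_j^2>|a_j|c_j$. Each of these is a strict local minmax equilibrium that is stable at $\tau=1$. The sum is stable at $1$ and unstable at $s_0^2>1$, so (ii) fails. \qed

\section{Proof of Theorem~\ref{thm:sweep}}\label{app:sweep}

If $\tau_j$ is stable and $\tau_{j+1}$ is unstable, then a bounded window ends in $(\tau_j,\tau_{j+1})$. There is also an unbounded window, so Theorem~\ref{thm:upper} gives necessity.

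For sufficiency, parts (b) and (c) of Lemma~\ref{lem:sym} reduce the problem to dimensions $(m,2m)$. Choose $\tau_0>0$, different from all the $\tau_j$, so that the $\tau_j$ below $\tau_0$ are exactly those that precede the first stable label. If no label is stable, take $\tau_0>\tau_\ell$. For $\tau_j>\tau_0$, put $s_j=(\tau_j-\tau_0)^{-1/2}$. In this monotone sequence, the unstable labels form at most $\binom m2$ runs of consecutive indices.

\paragraph{A real quadratic matrix polynomial.}
We first find a real symmetric $Q(z)=Q_0+zQ_1+z^2Q_2$ such that each matrix $-iQ(is_j)$ agrees with the label of $\tau_j$.

Assign each run to some $k\in\{1,\dots,m\}$, giving at most $k-1$ runs to $k$. Placing one root on either side of each assigned run gives a real polynomial $g_k$ of degree at most $2k-2$ such that $g_k(s_j^2)$ is negative on those runs and positive for all other $j$.

Starting from $p_0=1$, we construct real monic polynomials $p_k$ of degree $2k$ with three properties:
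\begin{itemize}
\item their roots are simple and not real;
\item in the decomposition $p_k(z)=a(-z^2)+zb(-z^2)$, the polynomials $a$ and $b$ are coprime;
\item $\Im\big(p_k(is_j)\overline{p_{k-1}(is_j)}\big)$ has the sign of $g_k(s_j^2)$ for every $j$.
\end{itemize}
Let $a,b$ belong to $p_{k-1}$, so that $\deg a=k-1>\deg b$. Solve $\tilde ba-\tilde ab=g_k$ with $\deg\tilde a<k-1$, which forces $\deg\tilde b\le k-1$. Put
\[p_k(z)=(z^2+1)p_{k-1}(z)+\beta\big(\tilde a(-z^2)+z\tilde b(-z^2)\big).\]
The first term is positive on $\R$ and has degree $2k$, and the second has lower degree. So $p_k$ is monic and has no real roots for small $\beta>0$. For real $s$,
\[\Im\big(p_k(is)\overline{p_{k-1}(is)}\big)=\beta s\,g_k(s^2).\]
A small generic real change of the lower coefficients then gives all three properties.

Let $\tilde Q$ be the real matrix polynomial of Lemma~\ref{lem:minors}, with $d=2$. The leading principal minors of $-i\tilde Q$ are $(-i)^kp_k$, and
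\[\Re\big((-i)^kp_k\,\overline{(-i)^{k-1}p_{k-1}}\big)=\Im(p_k\overline{p_{k-1}}).\]
By Lemma~\ref{lem:scale}, $Q=D_\eta^{1/2}\tilde QD_\eta^{1/2}$ has the required property for small $\eta$.

\paragraph{The limiting problem.}
For small $\delta>0$, set
\[K=\tau_0I+\delta Q_2\succ0,\qquad R=\delta Q_1,\qquad L=I-\delta Q_0\succ0,\]
and consider
\[\chi_0(z)=\det\big(z^2(\tau I-K)-zR+L\big)=\det\big(((\tau-\tau_0)z^2+1)I-\delta Q(z)\big).\]
Let $\tau=\tau_j>\tau_0$. As $\delta\to0$,
\[\delta^{-m}\chi_0(is_j+\delta\zeta)\to\det\big(2is_j^{-1}\zeta I-Q(is_j)\big).\]
Hence $m$ roots of $\chi_0$ are $is_j+\delta\zeta+o(\delta)$, where $\zeta$ runs over the eigenvalues of $-\tfrac{i}{2}s_jQ(is_j)$. The other $m$ roots are their conjugates.

Fix $\delta$ so small that, for each such $j$, all $2m$ roots have positive real part if the label is stable, and some root has negative real part if the label is unstable. We also require that $\tau_jI-K\succ0$ for $\tau_j>\tau_0$ and that $\tau_jI-K\prec0$ for $\tau_j<\tau_0$.

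\paragraph{The game.}
For $\vep>0$, let
\[A=R-\vep^{-1}K,\qquad B=\bmat{L^{1/2}&\vep^{-1}K^{1/2}},\qquad C=\diag(\vep I_m,\vep^{-1}I_m).\]
Then $C\succ0$, and $S_1=R+\vep^{-1}L\succ0$ for small $\vep$. So this game is a strict local minmax equilibrium. The Schur complement of the lower right block of $\tau zI-J_\tau$ is
\[\tau zI-A+B(zI-C)^{-1}B^\top=\tau zI-R+\frac{L}{z-\vep}-\frac{zK}{1-\vep z}.\]
The $3m$ eigenvalues of $J_\tau/\tau$ are therefore the roots of
\[\chi_\vep(z)=\det\big((z-\vep)(1-\vep z)(\tau zI-R)+(1-\vep z)L-z(z-\vep)K\big).\]
As $\vep\to0$, we have coefficientwise
\[\chi_\vep(z)\to\chi_0(z),\qquad\vep^{2m}\chi_\vep(\xi/\vep)\to\xi^{2m}\det\big((1-\xi)\tau I-K\big).\]
At $\tau=\tau_j$, it follows that $2m$ roots converge to those of $\chi_0$. The other $m$ roots are $\vep^{-1}(\xi+o(1))$, where $\xi$ runs over the eigenvalues of $I-K/\tau_j$.

If $\tau_j<\tau_0$, these large roots have negative real part, so $J_{\tau_j}$ is unstable. If $\tau_j>\tau_0$, they have positive real part, and the roots of $\chi_0$ decide stability. Thus all the labels are realized for small $\vep$. \qed

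\end{document}
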